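# Minimum Experiment Time for Model-Free Feedforward Design of Stable LTI Systems with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The constant feedforward input of a two-degree-of-freedom (2DOF) PI controller can be learned by letting the plant settle once for each input channel. For $m$ inputs, Kiyota and Sato showed that $m+1$ trials, each of duration proportional to $\log(1/\epsilon)$, give accuracy $\epsilon$ up to a noise floor. We determine how far the total duration can be reduced. We consider bounded test inputs and square, exponentially stable plants of unrestricted order, with bounded input and output matrices and a bounded inverse steady-state gain. We fix $m\ge2$ and let $\epsilon\to0$, with a positive noise level of at most $\epsilon/\log(1/\epsilon)$. Counted in settling times, the minimax duration is $m$ for trials planned in advance, $\log_2m+O(1)$ for sequentially chosen steps, $\log_2m-\log_2\log_2m+O(1)$ for sequentially chosen open-loop signals of arbitrary shape, and $1$ when feedback is allowed within a trial. The $O(1)$ terms are bounded by explicit absolute constants. The lower bounds are nonasymptotic, hold at every positive noise level, and cover randomized and model-based methods.

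## I. Introduction

A 2DOF PI controller adds to its feedback terms a constant input that should hold the output at the set-point. If the plant is unknown, this input has to be found by experiment. For slow plants with accurate sensors, the main expense is then the time spent waiting for transients to decay.

The classical procedure, due to Davison [2], applies a step to each input channel and inverts the measured steady-state gain. Kiyota and Sato [1] use it as the first stage of a model-free 2DOF PI design and analyze it under Gaussian noise. Their algorithm runs $m+1$ trials. By [1, Theorem 1], a horizon of $2\|Z\|_2\log(1/\epsilon)+O(1)$ per trial gives error $\epsilon$ plus a noise floor, where $Z$ solves a Lyapunov equation of the plant. We call $2\|Z\|_2\log(1/\epsilon)$ one *settling time*. Their condition is sufficient, and it leaves open how many settling times are necessary.

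Lower bounds on experiment length are known for related tasks. Worst-case identification theory [3], [4] treats the recovery of a whole impulse response. Shortest experiments for identification [5] and for robust stabilization [6] are expressed through the plant order. Lower bounds for solving linear equations [7], [8] count exact matrix–vector products. A trial differs from such a product in two ways: its cost grows with its precision, and one time-varying input can probe many directions. We are not aware of earlier results that determine (i) whether input design can shorten Davison's procedure, (ii) how much is gained by choosing each trial from the preceding ones, as in iterative learning control [9], or (iii) how much more is gained by feedback.

We answer these questions for square stable plants of unrestricted order (Assumption 1), in the limit of high accuracy and small noise. Our contributions are as follows.

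- Trials planned in advance need $m$ settling times, whatever signals they use. In this class, [1, Algorithm 1] can be improved by only one trial.
- Sequential open-loop trials need $\log_2m-\log_2\log_2m+O(1)$ settling times, and polynomial inputs attain this number. This is the main result.
- If sequential trials are restricted to steps, the answer is $\log_2m+O(1)$. Constant inputs are therefore suboptimal for large $m$, although the quantity sought is itself a constant input.
- With feedback, one settling time is necessary and sufficient.

Section II describes what a single trial measures, and Section III defines the minimum experiment time. Section IV gives the algorithms. Section V gives the lower bounds and the comparison with [1], and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms. The standard basis vectors are $e_j$. We write $\|z\|_\Gamma=(z^\top\Gamma z)^{1/2}$ and $t_+=\max\{t,0\}$. The length of an interval $J$ is $|J|$, and $*$ is causal convolution. Throughout, $\log$ is natural, $0<\epsilon<1$, and
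$$L=\log(1/\epsilon),\qquad \chi_m=\log_2m-\log_2\log_2m .$$

## II. Preliminaries

Consider the plant
$$\dot x=Ax+Bu+w,\qquad y=Cx+v, \tag{1}$$
with $x(t)\in\mathbb R^n$, $u(t),y(t)\in\mathbb R^m$ and $m\ge2$. The noises $w$ and $v$ are independent, white and Gaussian, with intensities $W\preceq\sigma^2I$ and $V=\sigma^2I$, where $\sigma>0$. Observing $y$ means observing its running integral.

Expand the transfer function at the origin:
$$G(s)=C(sI-A)^{-1}B=\sum_{l\ge0}G_ls^l,\qquad G_l=-CA^{-l-1}B .$$
For a given set-point $y^\star$ with $\|y^\star\|=1$, the equilibrium input is $u^\star=G_0^{-1}y^\star$.

A *trial* of duration $\tau$ applies a measurable input with $\|u(t)\|\le1$ on $[0,\tau]$ and records $y$. Each trial has fresh noise.

**Assumption 1.** For a known constant $M\ge2$,
$$A+A^\top\preceq-2I,\qquad \|B\|_2,\ \|C\|_2,\ \|G_0^{-1}\|_2\le M,$$
and every trial starts from a state of norm at most $M$. The order $n$, the matrices $A,B,C,W$ and the initial states are unknown.

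The first condition is a normalization. If $A$ is Hurwitz and $A^\top Z+ZA+I=O$, it holds after the change of state $x\mapsto Z^{1/2}x$, with $2\|Z\|_2$ as the unit of time. One settling time then equals $L$. The condition implies $\|e^{At}\|_2\le e^{-t}$, $\|A^{-1}\|_2\le1$ and $\|G_l\|_2\le M^2$.

Let $\mathcal R_q$ be the space of polynomials $U(s)=\sum_{l=0}^qU_ls^l$ with $U_l\in\mathbb R^m$, normed by $\|U\|=\sum_l\|U_l\|$. The product $GU$ is taken modulo $s^{q+1}$. A polynomial input measures this product.

**Lemma 1.** *Suppose that Assumption 1 holds. Let $U\in\mathcal R_q$ be nonzero and let $\tau\ge1$. One trial of duration $\tau+1$, whose input is a polynomial of degree at most $q$, yields an estimate $\mathrm{Test}_q(U,\tau)\in\mathcal R_q$ with*
$$\|\mathrm{Test}_q(U,\tau)-GU\|\le c\,\tau^q\,(e^{-\tau}+\sigma\xi)\,\|U\|. \tag{2}$$
*Here $c$ depends only on $m,M,q$. The variable $\xi\ge0$ is determined by $\tau$, the plant and the noise of that trial, and $\mathbb E\xi^2\le1$.*

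*Proof.* See Appendix A. ∎

For $q=0$ this is an ordinary step test.

## III. Problem Formulation

A *procedure* performs $N$ trials, with inputs $u_j$ and durations $\tau_j\ge0$, and returns a vector $\hat u_0$. It may use random numbers, and $N$ may be any finite number. We distinguish four classes.

- **pre:** All pairs $(u_j,\tau_j)$ are chosen before any data are seen.
- **seq:** The pair $(u_j,\tau_j)$ is chosen from the data of trials $1,\dots,j-1$.
- **step:** As in seq, but each $u_j$ is constant in time.
- **fb:** Inputs and durations depend causally on all data, including those of the current trial.

A procedure is *$\epsilon$-accurate* if $\mathbb P(\|\hat u_0-u^\star\|\le\epsilon)\ge2/3$ for every plant satisfying Assumption 1.

**Problem 1.** For each class, find the infimum of all $T$ for which some $\epsilon$-accurate procedure always satisfies $\sum_j\tau_j\le T$.

We denote these infima by $T_{\rm pre}$, $T_{\rm seq}$, $T_{\rm step}$ and $T_{\rm fb}$.

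**Remark 1.** The classes restrict only the collection of data. A procedure is free to identify a model and compute $\hat u_0$ from it. For the stable plants considered here, [1, Algorithm 1] can be run with zero proportional gain, and it then belongs to pre.

## IV. Proposed Method

### A. Design from Sequential Trials

Suppose that an estimate $\hat G$ of $G_0$ has error about $\delta=e^{-a}$. Then $\hat G^{-1}r$ solves $G_0u=r$ with relative error about $\delta$. Two approximate solves, with a residual measurement between them, square the relative error. Algorithm 1 applies this step recursively. In *plain mode* it uses $q=0$ and is Kiełbasiński's binary cascade iterative refinement [10], with trial duration in the role of arithmetic precision.

The plain cascade wastes information, because the first half of the digits of each measurement can essentially be predicted from earlier trials. *Probing mode*, which uses $q=m$, puts these digits to work. It adds to the tested polynomial a probe $\Phi$ with no constant term. The probe leaves the residual unchanged, and its response gives a better estimate of several columns of $G_0$.

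**Algorithm 1.** $\mathrm{Cascade}_i(r)$

*Require:* $\hat G$, $a$, $\delta=e^{-a}$, and the mode.

1. If $i=0$, return $(\hat G^{-1}r,\,0)\in\mathcal R_q\times\mathcal R_q$.
2. Compute $(U',Y')=\mathrm{Cascade}_{i-1}(r)$.
3. In plain mode, or if $i\le2$, put $\nu=0$. Otherwise choose as many unmarked indices $j_1,\dots,j_\nu\in\{1,\dots,m\}$ as possible subject to $\nu\le2^{i-2}-1$, and mark them. Put
$$\Phi(s)=\sum_{l=1}^{\nu}\delta^{2(\nu-l)}e_{j_l}s^l .$$
4. Put $\tilde U=U'+\|r\|\Phi$ and measure $\tilde Y=\mathrm{Test}_q(\tilde U,2^ia)$.
5. For $l=1,\dots,\nu$, store $\delta^{-2(\nu-l)}(\tilde Y_l-Y'_l)/\|r\|$ as column $j_l$ of $\hat G^{\rm new}$.
6. Compute $(U'',Y'')=\mathrm{Cascade}_{i-1}(r-\tilde Y_0)$.
7. Return $(\tilde U+U'',\ \tilde Y+Y'')$.

A cascade of depth $k$ can probe on the order of $k2^k$ columns. Depth $\chi_m+O(1)$ therefore doubles the precision of all of $\hat G$ at no extra cost in time. Algorithm 2 chains such cascades.

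**Algorithm 2.** Estimating $u^\star$

*Require:* the mode, a depth $k$, and numbers $a_0,\dots,a_P$. Put $t_p=2^k(a_0+\dots+a_p)$.

1. Form $\hat G$ with columns $\mathrm{Test}_0(e_j,a_0)$, $j=1,\dots,m$. Put $u=0$.
2. For $p=0,\dots,P$:
   - Put $r=y^\star$ if $p=0$, and $r=y^\star-\mathrm{Test}_0(u,t_p)$ otherwise.
   - Clear all marks, and compute $(U,Y)=\mathrm{Cascade}_k(r)$ with $a=a_p$.
   - Replace $u$ by $u+U_0$. In probing mode, replace $\hat G$ by $\hat G^{\rm new}$.
3. Return $\hat u_0=u$.

### B. Design with Feedback

With feedback, the input can be corrected while the plant is still settling. We use internal model control [11], with a model fitted in short preliminary trials.

Put $a=\lceil L^{2/3}\rceil$. Each trial begins with $a$ time units of zero input, after which its clock is reset. The input then has a constant value $u_i$ on $[i,i+1)$. Write $\Delta_i=u_i-u_{i-1}$, with $u_{-1}=0$, and $\bar y_i=\int_i^{i+1}y\,dt$.

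For each $j$, one trial applies $u_i=e_j$ for $0\le i\le a$. It defines $\hat Ge_j=\bar y_a$ and $\hat D_ie_j=\bar y_i-\bar y_a$. Put $\hat D_i=O$ for $i>a$. A final trial applies
$$u_0=0,\qquad \Delta_{i+1}=\hat G^{-1}\Big(\frac{y^\star}{2M}-\bar y_i+\sum_{l\le i}\hat D_{i-l}\Delta_l\Big), \tag{3}$$
and the procedure returns $2M$ times the last input.

Any of these procedures aborts if an operation is undefined or if the input bound would be violated.

**Theorem 1.** *Fix $m\ge2$ and $M\ge2$ in Assumption 1, and let $\epsilon\to0$ with $0<\sigma\le\epsilon/L$. Then*
$$\limsup\frac{T_{\rm pre}}L\le m,\qquad \limsup\frac{T_{\rm step}}L\le\log_2m+1,$$
$$\limsup\frac{T_{\rm seq}}L\le\chi_m+6,\qquad \limsup\frac{T_{\rm fb}}L\le1 .$$
*The success probabilities of the procedures used tend to one, uniformly over the plants.*

*Proof.* See Appendix B. ∎

## V. Lower Bounds and Comparison with the Existing Method

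### A. Lower Bounds

**Theorem 2.** *Let $m\ge2$, $M\ge2$, $\sigma>0$ and $0<\epsilon<1$. Suppose that an $\epsilon$-accurate procedure always has total duration at most $T$. Put*
$$b=\log\big(3000\,m(T+2)\sqrt{L+1}\big),\qquad L'=L-b-1 .$$

*(a) In every class, $T\ge L'$. More precisely, if no trial can last longer than $\tau_{\max}$, then $\tau_{\max}\ge L'$.*

*(b) In* seq*, for every integer $k\ge0$,*
$$T\ge kL'-(2^k-k-1)\Big(\frac Tm+b\Big). \tag{4}$$

*(c) In* step*, $T\ge(\lfloor\log_2m\rfloor-1)L'-mb$.*

*(d) In* pre*, $T\ge m(L'-b)$.*

*These bounds remain valid if accuracy is required only for plants, of unrestricted order, with $A+A^\top=-2I$, $\|B\|_2,\|C\|_2\le2$, $\|G_0-I\|_2\le1/3$, $W=O$ and $x(0)=0$.*

*Proof.* See Appendix C. ∎

The proof of (b) has two parts. First, a determinant inequality shows that, for any input signals, some direction of $G_0$ keeps an uncertainty of about $e^{-T/m}$ or more. As a result, one open-loop trial improves the logarithmic accuracy of $u^\star$ by at most $a=T/m+b$, however long it lasts.

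Second, we track what would be known if the last $d$ time units of every trial were erased. This shows that the trials together spend at least $L'-d$ time units at ages between $d$ and $2d+a$. Summing over disjoint age intervals gives (4).

**Remark 2.** Charging costs separately at each dyadic scale is an old idea. It appears in Hansel's covering lemma [12] and in the information transfer method [13]. The determinant inequality is a time-domain form of a property of Blaschke–Potapov products [14], and we prove it directly. Conditioning on the unexplored part of a random matrix is standard in query lower bounds [7], [8].

### B. Comparison

**Corollary 1.** *Under the conditions of Theorem 1, the lower and upper limits of the minimum duration divided by $L$ obey the bounds in Table I.*

**Table I.** Number of settling times. The procedure of [1] uses $m+1$.

| Class | Lower bound | Upper bound |
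|---|---|---|
| Planned in advance, any signals | $m$ | $m$ |
| Sequential steps | $\log_2m-2$ | $\log_2m+1$ |
| Sequential, any open-loop signals | $\log_2m-\log_2\log_2m-2$ | $\log_2m-\log_2\log_2m+6$ |
| Feedback | $1$ | $1$ |

*Proof.* By Theorem 1 we may assume $T=O(L)$, so $b=o(L)$ and $L'/L\to1$. The first, second and fourth lower bounds then follow from Theorem 2(d), (c) and (a). For the third, take $k=\lfloor\chi_m\rfloor$, so that $k2^k\le m$. By (4),
$$\liminf \frac TL\ge\frac{k}{1+2^k/m}\ge k-\frac{k2^k}{m}\ge\chi_m-2 . \qquad ∎$$

The hard plants have $Z=I/2$. Hence Theorem 2(a) shows that the coefficient $2\|Z\|_2$ in the horizon of [1, Theorem 1] cannot be reduced uniformly over plants of all orders. The possible saving lies in the factor $m+1$. For $m=16$, the 17 settling times of [1] become 16 with the best advance planning, at most 5 with the plain cascade, and 1 with feedback.

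**Remark 3.** With $k=2$, (4) gives $\liminf T_{\rm seq}/L\ge2m/(m+1)$. Feedback is therefore strictly faster than open-loop trials for every $m\ge2$. In contrast, our additive constants separate seq from step only for very large $m$.

**Remark 4.** No open-loop method has an $O(\log(1/\epsilon))$ guarantee that is uniform in $m$. To see this, take $m=\lceil L\rceil$ and suppose that $T\le L\log_2L$. Then $T/m+b=O(\log L)$, and (4) with $k=\lfloor\log_2(L/\log L)\rfloor$ gives $T\ge(1-o(1))L\log_2L$.

## VI. Conclusion

For square stable plants of unrestricted order and small noise, we have determined the number of settling times needed to learn the feedforward input. The answer is asymptotically exact for planned trials and for feedback. For the two sequential classes it is exact up to an absolute additive constant, whose value remains open. Nonsquare plants and plants with a known bound on the order are not covered. For noise larger than the required accuracy, Theorem 2 still holds, but we do not claim that it is tight.

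## Appendix

### A. Proof of Lemma 1

Put $\beta=(\tau^q\|U\|)^{-1}$ and apply
$$u(t)=\beta\sum_{l=0}^qU_l\frac{(t-\tau)^{q-l}}{(q-l)!},\qquad 0\le t\le\tau+1 .$$
This input and all its derivatives have norm at most one. The function $x_{\rm p}=-\sum_{i=0}^qA^{-i-1}Bu^{(i)}$ solves $\dot x_{\rm p}=Ax_{\rm p}+Bu$, and
$$Cx_{\rm p}(t)=\beta\sum_{l=0}^q(GU)_l\frac{(t-\tau)^{q-l}}{(q-l)!}.$$
The output is the sum of this polynomial, a transient and noise. The transient $Ce^{At}(x(0)-x_{\rm p}(0))$ has norm at most $(q+2)M^2e^{-t}$. The noise consists of $v$ and a Gaussian process whose covariance at each time is at most $M^2\sigma^2I/2$.

Fit a polynomial of the displayed form to $y$ by least squares on $[\tau,\tau+1]$, and divide its coefficients by $\beta$. The fitted coefficients are integrals of $y(\tau+\cdot)$ against fixed polynomials. The transient therefore contributes $O(e^{-\tau})$ to them, and the noise contributes a Gaussian vector with second moment $O(\sigma^2)$. This gives (2). ∎

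### B. Proof of Theorem 1

The integers $k$ and $P$ will not depend on $L$. Constants may depend on $m,M,k,P$. We write $X\lesssim X'$ if $X\le L^cX'$ for such a constant $c$ and all large $L$. Put $\bar L=L+\sqrt L$, and note that $\sigma\sqrt L=o(\epsilon)$ and $L^ce^{-\bar L}=o(\epsilon)$.

The open-loop procedures use a bounded number of tests. With probability tending to one, all of them have $\xi\le\sqrt L$, and we work on this event. By (2),
$$\|\mathrm{Test}_q(U,\tau)-GU\|\lesssim e^{-\tau}\|U\|\qquad(1\le\tau\le L), \tag{5}$$
$$\|\mathrm{Test}_0(u,\tau)-G_0u\|=O(e^{-\tau}+\sigma\sqrt L)\,\|u\|\qquad(\tau\ge1). \tag{6}$$
Measured residuals contain nondegenerate Gaussian noise, so they are almost surely nonzero.

We first analyze a single cascade.

**Lemma 2.** *Suppose that $a/L$ is bounded away from zero, $2^ka\le L$, and $\|\hat G-G_0\|_2\lesssim\delta=e^{-a}$. For $i\le k$, the output $(U,Y)$ of $\mathrm{Cascade}_i(r)$ satisfies*
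$$\|U\|\lesssim\|r\|,\qquad \|G_0U_0-r\|\lesssim\delta^{2^i}\|r\|,\qquad \|GU-Y\|\lesssim\delta^{2^i-1}\|r\|, \tag{7}$$
*and the call takes time $i2^ia+O(1)$. In probing mode, if $(k-3)2^{k-2}\ge m$, then $\mathrm{Cascade}_k$ fills every column of $\hat G^{\rm new}$, and $\|\hat G^{\rm new}-G_0\|_2\lesssim\delta^2$.*

*Proof.* For large $L$ we have $\|\hat G^{-1}\|_2\le2M$, which gives (7) for $i=0$.

Assume (7) for $i-1$. Since $\|\Phi\|\le m$, we have $\|\tilde U\|\lesssim\|r\|$, and (5) gives
$$\|\tilde Y-G\tilde U\|\lesssim\delta^{2^i}\|r\|. \tag{8}$$
Since $\tilde U_0=U'_0$, the vector $r'=r-\tilde Y_0$ satisfies $\|r'\|\lesssim\delta^{2^{i-1}}\|r\|$. Moreover,
$$G_0U_0-r=(G_0\tilde U_0-\tilde Y_0)+(G_0U''_0-r'),$$
$$GU-Y=(G\tilde U-\tilde Y)+(GU''-Y'').$$
Now (8) and the induction hypothesis for $r'$ prove (7). A call at level $i$ consists of two calls at level $i-1$ and one trial of duration $2^ia+1$, which gives the time bound.

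Next consider Step 5. By (8) and the last bound in (7) at level $i-1$,
$$\big\|(\tilde Y-Y')/\|r\|-G\Phi\big\|\lesssim\delta^{2^{i-1}-1}.$$
For $1\le l\le\nu$,
$$\delta^{-2(\nu-l)}(G\Phi)_l=G_0e_{j_l}+\sum_{1\le l'<l}\delta^{2(l-l')}G_{l-l'}e_{j_{l'}}=G_0e_{j_l}+O(\delta^2).$$
Since $2(\nu-l)\le2^{i-1}-4$, each stored column has error $\lesssim\delta^2$. There are $2^{k-i}$ calls at level $i$, so the number of columns that can be probed is
$$\sum_{i=3}^k2^{k-i}(2^{i-2}-1)>(k-3)2^{k-2}\ge m. \qquad ∎$$

*Proof of Theorem 1.*

*Planned trials.* Form $\hat G$ from $\mathrm{Test}_0(e_j,\bar L)$, $j=1,\dots,m$, and return $\hat G^{-1}y^\star$. By (6), the error is $o(\epsilon)$. The duration is $m(\bar L+1)$.

*Sequential trials.* We run Algorithm 2 in one of two settings, with $a_0$ chosen so that $t_P=\bar L$.

- Plain mode: $k=\lfloor\log_2m\rfloor-1$, $P=1$ and $a_1=a_0$.
- Probing mode: $k=\lceil\chi_m\rceil+3$, any fixed $P\ge1$, and $a_p=2^pa_0$.

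We have $\lceil\chi_m\rceil\ge\frac12\log_2m$. Indeed, $\chi_m>0$ for $m\le4$, $\chi_m>1$ for $5\le m\le16$, and $\log_2m\le\sqrt m$ for $m\ge16$. In probing mode it follows that
$$(k-3)2^{k-2}\ge\tfrac12\log_2m\cdot\frac{2m}{\log_2m}=m .$$
In both settings, $2^ka_p\le\frac23\bar L\le L$ for large $L$. By induction on $p$, Lemma 2 applies in every phase, with $\|\hat G-G_0\|_2\lesssim e^{-a_p}$.

We claim that after phase $p$,
$$\|G_0u-y^\star\|\le L^ce^{-t_p}+O(\sigma\sqrt L). \tag{9}$$
For $p=0$ this follows from (7). Let $p\ge1$ and assume (9) for $p-1$. Then $\|u\|=O(1)$ at the start of phase $p$. Since $t_{p-1}\le\bar L/2\le L$, (6) and (9) give $\|r\|\lesssim e^{-t_{p-1}}$. The new residual is
$$\big(G_0u-\mathrm{Test}_0(u,t_p)\big)+(G_0U_0-r),$$
so (6) and (7) prove (9). For $p=P$ we obtain $\|\hat u_0-u^\star\|=o(\epsilon)$.

The total duration is $ma_0+k\bar L+\sum_{p=1}^Pt_p+O(1)$. In plain mode this equals
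$$(k+1+m2^{-k-1})\bar L+O(1)\le(\log_2m+1)\bar L+O(1),$$
because $2^t-t\le1$ on $[0,1]$. In probing mode $\sum_pt_p\le2\bar L$, so the duration is at most $(k+2+m2^{-P})\bar L+O(1)$. Since $P$ is arbitrary, $\limsup T_{\rm seq}/L\le k+2\le\chi_m+6$.

*Feedback.* Put $D_i=\int_i^{i+1}CA^{-1}e^{At}B\,dt$, so that $\|D_i\|_2\le M^2e^{-i}$. By superposition,
$$\bar y_i=G_0u_i+\sum_{l\le i}D_{i-l}\Delta_l+\rho_i,$$
where $\rho_i$ collects the free response and the noise. By Gaussian tail bounds, with probability tending to one, all $O(L)$ samples satisfy $\|\rho_i\|\le M^2e^{-a-i}+\sigma\sqrt L$. On this event,
$$\|\hat G-G_0\|_2=O(e^{-a}),\qquad \|\hat D_i-D_i\|_2=O(e^{-\max\{a,i\}}).$$

In the final trial put $z_i=u_i-u^\star/(2M)$. Then (3) reads
$$z_{i+1}=(I-\hat G^{-1}G_0)z_i-\hat G^{-1}\Big(\sum_{l=1}^i(D_{i-l}-\hat D_{i-l})(z_l-z_{l-1})+\rho_i\Big),$$
and hence
$$\|z_{i+1}\|\le c\sum_{l=0}^ie^{-\max\{a,l\}}\|z_{i-l}\|+c\,(e^{-a-i}+\sigma\sqrt L). \tag{10}$$

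Let $\eta=L^{-1/3}$ and $\omega_i=\frac12\max\{e^{-(1-\eta)i},\epsilon/M\}$. We show by induction that $\|z_i\|\le\omega_i$, which is true for $i=0$. Since $\omega_{i-l}\le e^{(1-\eta)(l+1)}\omega_{i+1}$, the first term in (10) is $O(e^{-\eta a}/\eta)\,\omega_{i+1}=o(\omega_{i+1})$. The second term is also $o(\omega_{i+1})$. Both estimates are uniform in $i$, so the induction closes for large $L$.

In particular $\|u_i\|\le1$ throughout. At $i=\lceil(L+\log M)/(1-\eta)\rceil$ we have $\|2Mu_i-u^\star\|\le\epsilon$. The total duration is $L+O(L^{2/3})$. ∎

### C. Proof of Theorem 2

We use three lemmas. The first replaces the plant class by a Gaussian random plant. The second describes the information gained from a trial. The third converts uncertainty about $G_0$ into uncertainty about $u^\star$.

Put
$$\mu=1+\frac1L,\qquad \theta=\frac1{100m\sqrt{L+1}},\qquad \gamma=\frac1{10(T+2)},$$
so that $b=\log(3/(\gamma\theta))$. Let $\kappa(t)=\sqrt{2\mu}\,e^{-\mu t}$ and $f(t)=4te^{-2t}$ for $t\ge0$. Then $\int\kappa^2=\int f=1$.

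Let $\Xi$ be an $m\times m$ matrix of independent Brownian motions. For $\psi\in\mathcal H=L^2([0,\infty);\mathbb R^m)$, write $\Xi[\psi]=\int_0^\infty d\Xi(t)\,\psi(t)\in\mathbb R^m$. The *random plant* is $y=g*u+v$, where
$$g(t)=e^{-t}I+\theta\int_0^tf(t-s)\kappa(s)\,d\Xi(s). \tag{11}$$
Its steady-state gain $G_0=\int_0^\infty g$ satisfies
$$G_0z=z+\theta\,\Xi[\kappa z]\qquad(z\in\mathbb R^m). \tag{12}$$

**Lemma 3.** *If the procedure of Theorem 2 is run on the random plant, then*
$$\mathbb P\big(\|G_0-I\|_2\le1/3\ \text{ and }\ \|\hat u_0-u^\star\|\le2\epsilon\big)>0.6 .$$

*Proof.* Extend $h(t)=e^tg(t)-I$ by zero to $t<0$. Almost surely, $h$ is continuous and integrable, with Fourier transform
$$\hat h(\omega)=\frac{4\theta\sqrt{2\mu}}{(1+\mathrm i\omega)^2}\int_0^\infty e^{-(1/L+\mathrm i\omega)s}\,d\Xi(s).$$
The Itô isometry gives $\mathbb E\|\hat h(\omega)\|_{\rm F}\le4\theta m\sqrt{L+1}/(1+\omega^2)$. Thus $R=\frac1\pi\int_0^\infty\|\hat h\|_{\rm F}\,d\omega$ has mean at most $0.02$, and $\mathbb P(R\le1/3)\ge0.94$.

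Fix a realization with $R\le1/3$. By Fourier inversion,
$$h(t)=\frac1\pi\int_0^\infty\mathrm{Re}\big(\hat h(\omega)e^{\mathrm i\omega t}\big)\,d\omega .$$
In particular $\|h(t)\|_2\le1/3$, and so $\|G_0-I\|_2\le1/3$.

For an integer $\ell$, divide $[0,\ell]$ into intervals $J_i$ of length $1/\ell$. Choose $\omega_i\in J_i$, put $H_i=\frac1\pi\int_{J_i}\hat h$, and define
$$g_\ell(t)=e^{-t}\Big(I+\sum_i\mathrm{Re}(H_ie^{\mathrm i\omega_it})\Big).$$
Then $\sum_i\|H_i\|_{\rm F}\le1/3$, and $g_\ell\to g$ in $L^1$ by dominated convergence.

The function $g_\ell$ is the impulse response of the parallel connection of $(-I,I,I)$ and, for each $H_i\ne O$, the block
$$A_i=\begin{pmatrix}-I&-\omega_iI\\ \omega_iI&-I\end{pmatrix},\quad B_i=\|H_i\|_{\rm F}^{1/2}\begin{pmatrix}I\\O\end{pmatrix},\quad C_i=\frac{\begin{pmatrix}\mathrm{Re}\,H_i&-\mathrm{Im}\,H_i\end{pmatrix}}{\|H_i\|_{\rm F}^{1/2}} .$$
This realization has $A+A^\top=-2I$ and $\|B\|_2^2,\|C\|_2^2\le4/3$. Its steady-state gain is within $1/3$ of $I$. With $W=O$ and $x(0)=0$, it is one of the plants listed at the end of Theorem 2, so the procedure succeeds on it with probability at least $2/3$.

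The inputs have norm at most one. By Girsanov's formula, the Kullback–Leibler divergence between the laws of the data under $g_\ell$ and under $g$ is at most
$$\frac{T}{2\sigma^2}\Big(\int_0^\infty\|g_\ell-g\|_2\,dt\Big)^2 .$$
This tends to zero, and so does the total variation distance, by Pinsker's inequality. The equilibrium inputs of $g_\ell$ converge to that of $g$. Hence, under $g$, the error is at most $2\epsilon$ with probability at least $2/3$. Finally, $0.94\cdot2/3>0.6$. ∎

We now describe open-loop trials. Let $(S_d\psi)(t)=\psi(t+d)$ be the left shift on $\mathcal H$. By (11), the noise-free output of trial $j$ at time $t\le\tau_j$ is a known term plus $\theta\,\Xi[\phi_{j,t}]$, where
$$\phi_{j,t}(s)=\kappa(s)\,(f*u_j)(t-s)\,\mathbf 1_{\{s\le t\}} .$$
These integrals are defined pathwise by integration by parts, so the formula also holds for adaptively chosen inputs.

Put $\phi_j=\phi_{j,\tau_j}$. Then $S_r\phi_j=e^{-\mu r}\phi_{j,\tau_j-r}$ for $r\le\tau_j$, and $S_r\phi_j=0$ for $r\ge\tau_j$. Define
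$$\mathcal K_j(d)=\overline{\mathrm{span}}\{S_r\phi_i:\ i\le j,\ r\ge d\}.$$
This is the subspace observed in the first $j$ trials when the last $d$ time units of each trial are erased.

For a closed subspace $\mathcal K\subset\mathcal H$, define the symmetric matrix $\Gamma(\mathcal K)$ by
$$\|z\|_{\Gamma(\mathcal K)}=\mathrm{dist}(\kappa z,\mathcal K)\qquad(z\in\mathbb R^m).$$
Put $\Gamma_j(d)=\Gamma(\mathcal K_j(d))$. These matrices are nonincreasing in $j$, and $\Gamma_0(d)=I$. By adding empty trials we may assume $N\ge m$.

**Lemma 4.** *For all inputs, all durations and all $d\ge0$,*
$$\Gamma_j(d)\succeq e^{-2\mu(\tau_j-d)_+}\,\Gamma_{j-1}(d), \tag{13}$$
$$\Gamma_j(0)\preceq\Gamma_j(d)\preceq e^{2\mu d}\,\Gamma_j(0), \tag{14}$$
$$\det\Gamma_j(0)\ge e^{-2\mu\tau_j}\det\Gamma_{j-1}(0). \tag{15}$$
*If all inputs are constant and $\tau_{(m)}$ is the $m$-th largest duration, then $\lambda_{\max}(\Gamma_N(0))\ge e^{-2\mu\tau_{(m)}}$.*

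*Proof.* The shift is a contraction, and $S_d(\kappa z)=e^{-\mu d}\kappa z$. Therefore
$$S_d\mathcal K'\subset\mathcal K\quad\Longrightarrow\quad\Gamma(\mathcal K')\succeq e^{-2\mu d}\,\Gamma(\mathcal K). \tag{16}$$
The inclusion $S_{(\tau_j-d)_+}\mathcal K_j(d)\subset\mathcal K_{j-1}(d)$ gives (13). In particular, all $\Gamma_j(d)$ are positive definite. The inclusions $S_d\mathcal K_j(0)\subset\mathcal K_j(d)\subset\mathcal K_j(0)$ give (14).

For (15), put $\Delta=\tau_j/2^\ell$ and
$$\mathcal L_i=\mathcal K_{j-1}(0)+\mathrm{span}\{S_{\tau_j-l\Delta}\phi_j:\ 1\le l\le i\},\qquad 0\le i\le2^\ell .$$
Each step adds at most one dimension, so $\Gamma(\mathcal L_{i-1})-\Gamma(\mathcal L_i)$ has rank at most one. Also $S_\Delta\mathcal L_i\subset\mathcal L_{i-1}$. By (16), the matrix
$$\Gamma(\mathcal L_{i-1})^{-1/2}\,\Gamma(\mathcal L_i)\,\Gamma(\mathcal L_{i-1})^{-1/2}$$
has $m-1$ eigenvalues equal to one, and its remaining eigenvalue is at least $e^{-2\mu\Delta}$. Multiplying over $i$ gives
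$$\det\Gamma(\mathcal L_{2^\ell})\ge e^{-2\mu\tau_j}\det\Gamma_{j-1}(0).$$
As $\ell\to\infty$, the final spaces $\mathcal L_{2^\ell}$ increase. Their union is dense in $\mathcal K_j(0)$, because $r\mapsto S_r\phi_j$ is continuous. This proves (15).

Finally, at most $m-1$ trials last longer than $\tau_{(m)}$. If their inputs are constant, choose a unit vector $\zeta$ orthogonal to all of them. Then $\kappa\zeta\perp\mathcal K_N(\tau_{(m)})$, so $\zeta^\top\Gamma_N(\tau_{(m)})\zeta=1$. The last claim follows from (14). ∎

**Lemma 5.** *Let $G_0$ have independent Gaussian rows with arbitrary means and common covariance $\theta^2\Gamma$, where $O\prec\Gamma\preceq I$. Let $u^\star=G_0^{-1}y^\star$. For every unit vector $\zeta$ and every $c\in\mathbb R$,*
$$\mathbb P\big(\|G_0-I\|_2\le1/3\ \text{ and }\ |\zeta^\top u^\star-c|\le\gamma\theta\|u^\star\|_\Gamma\big)\le4\gamma. \tag{17}$$

*Proof.* Put $\Pi=I-\zeta\zeta^\top$. The row $\zeta^\top G_0$ has covariance $\theta^2\Gamma$ and is independent of $\Pi G_0$. Condition on $\Pi G_0$. We may assume $\|\Pi(G_0-I)\|_2\le1/3$, since otherwise the event is empty. Then $\Pi G_0+\zeta\zeta^\top$ is invertible, and the vector
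$$u_c=(\Pi G_0+\zeta\zeta^\top)^{-1}(\Pi y^\star+c\zeta)$$
is fixed by the conditioning. It satisfies $\zeta^\top u_c=c$ and $G_0u_c-y^\star=\xi\zeta$, where $\xi=\zeta^\top(G_0u_c-y^\star)$ is Gaussian with standard deviation $\theta\|u_c\|_\Gamma$. Thus $u_c-u^\star=\xi G_0^{-1}\zeta$.

On the event in (17) we have $\|G_0^{-1}-I\|_2\le1/2$, and so
$$\tfrac12|\xi|\le|c-\zeta^\top u^\star|\le\gamma\theta\big(\|u_c\|_\Gamma+\tfrac32|\xi|\big).$$
Since $\gamma\theta\le1/6$, this implies $|\xi|\le4\gamma\theta\|u_c\|_\Gamma$. If $u_c=0$, this is impossible, because then $|\xi|=\|y^\star\|=1$. Otherwise it has probability at most $8\gamma/\sqrt{2\pi}\le4\gamma$. ∎

*Proof of Theorem 2.* Run the procedure on the random plant. On the event of Lemma 3 we have $\|u^\star\|\ge3/4$. Note also that $(L-b)/\mu\ge L'$.

*Part (a).* The law of the data depends on $\Xi$ only through its restriction to $[0,\tau_{\max}]$. Condition on this restriction, the data and the random numbers of the procedure. By (12), the rows of $G_0$ are then independent and Gaussian, with covariance $\theta^2e^{-2\mu\tau_{\max}}I$. Apply Lemma 5 with $\zeta=e_1$ and $c=e_1^\top\hat u_0$. Since $4\gamma<0.6$, some outcome in the event of Lemma 3 satisfies
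$$2\epsilon\ge\tfrac34\gamma\theta\,e^{-\mu\tau_{\max}} .$$
Hence $\tau_{\max}\ge(L-b)/\mu\ge L'$.

*Choice of an outcome for (b)–(d).* Let $\mathcal F_j$ be generated by the random numbers of the procedure, the measurement noises of all trials, and the noise-free outputs of the first $j$ trials. Then $\hat u_0$ is $\mathcal F_N$-measurable. Because the trials are open-loop, $(u_j,\tau_j)$ and $\Gamma_j(0)$ are $\mathcal F_{j-1}$-measurable.

Given $\mathcal F_j$, the values of $\Xi[\cdot]$ on $\mathcal K_j(0)$ are known, and its restriction to $\mathcal K_j(0)^\perp$ is still white noise. This follows by induction on $j$. Given $\mathcal F_{j-1}$, trial $j$ reveals exactly the values on the fixed subspace $\mathcal K_j(0)\ominus\mathcal K_{j-1}(0)$, and white noise is independent on orthogonal subspaces. By (12), the rows of $G_0$ given $\mathcal F_j$ are therefore independent and Gaussian, with covariance $\theta^2\Gamma_j(0)$.

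We apply Lemma 5 conditionally in the following cases.

1. Given $\mathcal F_N$, take $\zeta=e_1$ and $c=e_1^\top\hat u_0$.
2. Given $\mathcal F_{j-1}$, for each $j$ with $\tau_j>1$, take $c=0$ and a leading unit eigenvector $\zeta$ of $\Gamma_j(0)$.
3. In the class pre, given $\mathcal F_0$, take $c=0$ and a leading unit eigenvector $\zeta$ of $\Gamma_N(0)$.

The event $\{\tau_j>1\}$ belongs to $\mathcal F_{j-1}$, and at most $T$ of these events occur. The exceptional events (17) thus have total probability at most $4\gamma(T+2)=0.4$. By Lemma 3, we can fix an outcome that lies in the event of that lemma and in none of the exceptional events. The rest of the proof is deterministic.

Define
$$F_j(d)=-\frac1\mu\log\frac{\|u^\star\|_{\Gamma_j(d)}}{\|u^\star\|},\qquad \alpha=-\frac1{2\mu}\log\lambda_{\max}(\Gamma_N(0)),\qquad a=\alpha+b .$$
Then $F_0(d)=0$, and (15) gives $0\le\alpha\le T/m$. Case 1 gives $\gamma\theta\|u^\star\|_{\Gamma_N(0)}\le2\epsilon$, so
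$$F_N(0)\ge L'. \tag{18}$$

*Part (d).* By case 3,
$$\|u^\star\|_{\Gamma_N(0)}\ge e^{-\mu\alpha}|\zeta^\top u^\star|\ge e^{-\mu\alpha}\gamma\theta\|u^\star\| .$$
Hence $L'\le F_N(0)\le\alpha+b\le T/m+b$.

*Part (b).* Suppose $\tau_j>1$. Since $\Gamma_j(0)\succeq\Gamma_N(0)$, case 2 gives
$$\|u^\star\|_{\Gamma_j(0)}\ge e^{-\mu\alpha}|\zeta^\top u^\star|\ge e^{-\mu\alpha}\gamma\theta\,\|u^\star\|_{\Gamma_{j-1}(0)} .$$
Therefore
$$F_j(0)-F_{j-1}(0)\le a. \tag{19}$$
If $\tau_j\le1$, then (19) follows from (13), because $a\ge b\ge1$.

By (14), $F_j(0)-d\le F_j(d)\le F_j(0)$. Together with (19), this gives $F_j(d)-F_{j-1}(d)\le d+a$. By (13), the same increment is at most $(\tau_j-d)_+$. Hence
$$F_j(d)-F_{j-1}(d)\le\min\{(\tau_j-d)_+,\ d+a\}=\big|[0,\tau_j]\cap[d,2d+a]\big| .$$
We sum over $j$ and use $F_N(d)\ge F_N(0)-d$ and (18). For every $d\ge0$, this yields
$$\sum_{j=1}^N\big|[0,\tau_j]\cap[d,2d+a]\big|\ \ge\ L'-d. \tag{20}$$

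Put $d_i=(2^i-1)a$. The intervals $[d_i,2d_i+a]=[d_i,d_{i+1}]$ have disjoint interiors. Summing (20) over $d=d_0,\dots,d_{k-1}$ gives
$$T\ge kL'-(2^k-k-1)a .$$
Since $a\le T/m+b$, this proves (4).

*Part (c).* By the last claim of Lemma 4, $\alpha\le\tau_{(m)}$. At least $m$ trials therefore have duration at least $\alpha$, and
$$\sum_j\big|[0,\tau_j]\cap[0,a]\big|\ge m\alpha .$$
Take $k=\lfloor\log_2m\rfloor-1$ and add (20) for $d=d_1,\dots,d_k$. Since $\sum_{i=1}^kd_i\le2^{k+1}a\le m(\alpha+b)$, we obtain
$$T\ge m\alpha+kL'-m(\alpha+b)=kL'-mb. \qquad ∎$$

## References

[1] T. Kiyota and K. Sato, "Model-free design and analysis of 2DOF PI controller for noisy LTI systems," arXiv:2504.21341, 2025.

[2] E. J. Davison, "Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem," *IEEE Trans. Autom. Control*, vol. 21, pp. 35–47, 1976.

[3] G. Zames, L. Lin, and L. Y. Wang, "Fast identification n-widths and uncertainty principles for LTI and slowly varying systems," *IEEE Trans. Autom. Control*, vol. 39, pp. 1827–1838, 1994.

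[4] M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis, "The sample complexity of worst-case identification of FIR linear systems," *Syst. Control Lett.*, vol. 20, pp. 157–166, 1993.

[5] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, "The shortest experiment for linear system identification," arXiv:2407.12509, 2024.

[6] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[7] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. Conf. Learning Theory*, 2020.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of Ax = b," arXiv:2602.04842, 2026.

[9] D. A. Bristow, M. Tharayil, and A. G. Alleyne, "A survey of iterative learning control," *IEEE Control Syst. Mag.*, vol. 26, no. 3, pp. 96–114, 2006.

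[10] A. Kiełbasiński, "Iterative refinement for linear systems in variable-precision arithmetic," *BIT*, vol. 21, pp. 97–103, 1981.

[11] C. E. Garcia and M. Morari, "Internal model control. 1. A unifying review and some new results," *Ind. Eng. Chem. Process Des. Dev.*, vol. 21, pp. 308–323, 1982.

[12] G. Hansel, "Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de n variables," *C. R. Acad. Sci. Paris*, vol. 258, pp. 6037–6040, 1964.

[13] M. Pătraşcu and E. D. Demaine, "Logarithmic lower bounds in the cell-probe model," *SIAM J. Comput.*, vol. 35, pp. 932–963, 2006.

[14] V. P. Potapov, "The multiplicative structure of J-contractive matrix functions," *Amer. Math. Soc. Transl. (2)*, vol. 15, pp. 131–243, 1960.
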